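# A Nyquist Formula for Nonlinear Feedback Systems with Separated Scaled Relative Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebbekx, Tóth and Das proved that a Lur'e system is stable if the *Scaled Relative Graphs* (SRGs) of its components are separated, the Nyquist count is zero, the SRG of the nonlinearity has a bounded star-shaped bound, and a chord condition holds. We determine what separation implies without the last three conditions. We consider a *Linear Time-Invariant* (LTI) system $G$ and a causal nonlinear system $\phi$, both possibly unstable. We assume that separation holds on the Riemann sphere, that the bound for $\phi$ is connected up to conjugation, and that the closed hyperbolic convex hull of the Nyquist data of $G$ contains a real number $d$. Every proper rational scalar plant and every strictly proper rational square plant has such a $d$. We prove that the inputs with a finite-energy response form, in bi-Lipschitz coordinates, the product of the range of $I+d\phi$ and a subspace whose codimension is the Nyquist count $n_z$. The loop is well-posed and stable if and only if $n_z=0$ and the loop of $\phi$ with the static gain $d$ is well-posed and stable. If that static loop is stable and $n_z>0$, the response has finite energy on a Lipschitz submanifold of codimension exactly $n_z$, and it grows exponentially for every other finite-energy input.

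## 1 Introduction

The Nyquist criterion gives more than a stability verdict. Its formula $n_z=n_n+n_p$ counts the unstable closed-loop poles. Equivalently, it counts the linear constraints that a finite-energy input must meet to produce a finite-energy response.

The SRG was introduced in [2] and brought to feedback analysis in [3,4], where separation of SRGs along a homotopy proves stability for loops of stable components. Krebbekx, Tóth and Das [1] observed that separation alone bounds the gain of the closed loop $T=(G^{-1}+\phi)^{-1}$ only on $\operatorname{dom}(T)$, which may be a proper subset of $L_2$. They therefore added the points of positive Nyquist count to the SRG of $G$, obtaining the extended SRG $\operatorname{SRG}'(G)$. Their main theorem [1, Section 4.2] concerns a proper rational scalar $G$ and a causal $\phi:L_2\to L_2$. The SRG of $\phi$ must lie in a set $\Phi$ that is *inflatable*, meaning bounded and star-shaped about a real point. Under a chord condition,

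$$\operatorname{dist}(\operatorname{SRG}'(G)^{-1},-\Phi)=r>0$$

then implies well-posedness, $\operatorname{dom}(T)=L_2$, and incremental gain at most $1/r$.

Several related results are available. Hard SRG separation needs neither a homotopy nor a chord condition, but it assumes well-posedness [5]. The hard SRG of a square LTI system is computed in [6], and it equals the extended SRG in the scalar case. Soft and hard containment agree for a class of disks [7]. Unstable nonlinear components are admitted in [8], provided that the other component is stable and one supplies a gap-continuous path of well-posed loops. For nonlinear loops, these results give sufficient conditions for stability, and they do not describe $\operatorname{dom}(T)$ when the count is positive.

Positive counts are treated by the classical instability theorems [9,10,11], and by dominance theory for state-space Lur'e systems [12] and for LTI loops [13]. The nonlinear criteria among these rest on one fixed quadratic constraint.

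In this paper, we describe the domain of a separated loop for every value of the count. The method is to deform the *linear* component along a straight line, in a direction that need not be causal. The direction comes from the operator Fejér–Riesz theorem, and it preserves a whole chain of circle conditions at once. Under the assumptions listed in the abstract, made precise in Assumption 1, the contributions are the following.

- *Nyquist formula* (Theorem 1(a),(d)): the domain splits into a linear factor of codimension $n_z$ and the range of $I+d\phi$. If the static loop is stable, every $L_2$ input outside the domain causes exponential growth.
- *Exact stability test* (Theorem 1(b),(c)): the loop is stable if and only if $n_z=0$ and the static loop is stable. The gain bound of [1] holds without inflatability, the chord condition, or stability of $\phi$. The plant may be multivariable or irrational, and $\phi$ need not be time-invariant or have fading memory.
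- *Lur'e systems* (Corollaries 1 and 2): the theorem of [1] is contained in the case $n_z=0$, and the incremental circle criterion extends to every count.

Section 2 contains the preliminaries and Section 3 the deformation argument. The main results are in Section 4. Section 5 gives examples, including a loop whose SRGs no single circle separates, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

We write $L_2=L_2(\mathbb R_{\ge0},\mathbb R^m)$, $P_t$ for truncation to $[0,t]$, and $L_{2e}$ for the extended space. The difference between two values of a quantity is denoted by $\Delta$. The incremental gain, or Lipschitz constant, of a map on its domain is denoted by $\Gamma$.

The Riemann sphere is $\mathbb C_\infty$. A set $S\subseteq\mathbb C_\infty$ is *symmetric* if it is closed under conjugation. Its part in $\mathbb H=\{\operatorname{Im}z\ge0\}\cup\{\infty\}$ is denoted by $S_+$. Distances between sets are Euclidean distances between their finite parts.

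A subset of a Hilbert space is *flat of codimension $n$* if it is the image of a closed subspace of codimension $n$ under a bi-Lipschitz bijection of the whole space. For $1\le n<\infty$, such a set is closed and nowhere dense. Its complement is homotopy equivalent to the sphere $S^{n-1}$, so the set determines $n$.

We use the Kirszbraun–Valentine theorem [15]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

### 2.2 Scaled Relative Graphs

Let $(y,v)\neq(0,0)$ be a pair in a real inner product space, where $\mathbb C^m$ carries the real part of its usual inner product. Define $z(y,v)\in\mathbb H$ by

$$|z|=\|v\|/\|y\|,\qquad \operatorname{Re}z=\langle y,v\rangle/\|y\|^2,$$

and $z(0,v)=\infty$. For $y\ne0$ and real $c$,

$$\|v-cy\|=|z(y,v)-c|\,\|y\|. \tag{1}$$

The SRG of a relation consists of the points $z(\Delta y,\Delta v)$ and their conjugates, taken over pairs of distinct elements of the relation.

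The Gram matrix of $(y,v)$, divided by its trace, is

$$Q(z)=\frac1{1+|z|^2}\begin{pmatrix}1&\operatorname{Re}z\\ \operatorname{Re}z&|z|^2\end{pmatrix},\qquad Q(\infty)=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The map $Q$ is a homeomorphism from $\mathbb H$ onto the real positive semidefinite $2\times2$ matrices of trace one. It is the Beltrami–Klein map of [14], up to an affine change of coordinates. A symmetric set $S$ is *hyperbolically convex* (h-convex) if $Q(S_+)$ is convex.

The substitutions $(y,v)\mapsto(v,-y)$ and $(y,v)\mapsto(y+dv,v)$, with $d$ real, act on points as $z\mapsto-1/z$ and $z\mapsto z/(1+dz)$. They act linearly on Gram matrices, so they preserve h-convexity.

### 2.3 LTI Systems

Let $\mathcal A$ be the closure of $RH_\infty$ in the $H_\infty$-norm, and put $\|w\|_{\sigma,t}=\|P_t(e^{-\sigma\cdot}w)\|$. A matrix $A$ over $\mathcal A$ is a causal operator with the following properties.

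- **(F1)** The shift $A(\cdot+\sigma)$ is norm continuous in $\sigma\in[0,\infty]$, with value $A(\infty)$ at $\sigma=\infty$. For finite $\sigma$, one has $\|Aw\|_{\sigma,t}\le\|A(\cdot+\sigma)\|_\infty\|w\|_{\sigma,t}$.
- **(F2)** $\sup_{t\ge h}\|(I-P_t)AP_{t-h}\|\to0$ as $h\to\infty$.
- **(F3)** If $A$ is square and $\det A$ has no zero on $j\mathbb R\cup\{\infty\}$, then $AL_2$ is closed. Its codimension is the number of zeros of $\det A$ in $\operatorname{Re}s>0$, counted with multiplicity.

Properties (F1) and (F2) are elementary over $RH_\infty$ and pass to uniform limits. Property (F3) is the index formula for Toeplitz operators with continuous matrix symbol [16], since $A$ is injective.

We call $G=NM^{-1}$ *admissible* if $M,N\in\mathcal A^{m\times m}$, $M(\infty)=I$, and $X_1M+X_2N=I$ for some $X_1,X_2\in\mathcal A^{m\times m}$. All proper rational square systems are admissible, and so is, for example, $e^{-s}/(s-1)$. The trajectories of $y=Ge$ are

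$$(e,y)=(Mw,Nw),\qquad w\in L_{2e}.$$

Since $w=X_1e+X_2y$, the signals $w$ and $(e,y)$ are bounded causal functions of each other.

**Definition 1.** The set $\mathcal S(G)\subseteq\mathbb C_\infty$ is the smallest closed symmetric h-convex set containing $z(M(j\omega)x,N(j\omega)x)$ for all $\omega\in\mathbb R\cup\{\infty\}$ and $0\ne x\in\mathbb C^m$.

For $m=1$, this is the closed h-convex hull of the Nyquist curve $\operatorname{Nyq}(G)$. By Parseval's identity, $Q(z(Mw,Nw))$ is an average of the corresponding matrices at single frequencies. Hence $z(Mw,Nw)\in\mathcal S(G)$ for $0\neq w\in L_2$. The same holds for the constant pair $M(\infty),N(\infty)$.

### 2.4 Feedback Systems and Stability

Let $\phi:L_{2e}\to L_{2e}$ be causal with $\phi0=0$. Its SRG is that of the relation $\{(u,\phi u):u,\phi u\in L_2\}$. The loop $[G,\phi]$ is

$$e=r_1-v,\qquad y=Ge,\qquad u=y+r_2,\qquad v=\phi u. \tag{2}$$

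Its *domain* $\mathcal D$ is the set of $(r_1,r_2)\in L_2\times L_2$ for which (2) has a solution with all signals in $L_2$. The loop is *well-posed* if every input in $L_{2e}\times L_{2e}$ gives exactly one solution in $L_{2e}$, and this solution depends causally on the input. It is *stable* if it is well-posed and $\mathcal D=L_2\times L_2$. The relation $T=(G^{-1}+\phi)^{-1}$ maps $r_1$ to $y$ along the $L_2$ solutions with $r_2=0$.

## 3 Separated SRGs: Deformation and Splitting

Causality plays no role in this section, and $H$ is any separable real Hilbert space. We fix two disjoint closed symmetric sets $\Sigma,\Theta\subseteq\mathbb C_\infty$. The set $\Sigma$ is h-convex and contains $\infty$, and $\Theta_+$ is nonempty and connected. In particular, $\Theta$ is bounded.

We also fix a map $f:E\to H$, defined on a set $E\subseteq H$, with $\operatorname{SRG}(f)\subseteq\Theta$. It is Lipschitz. For a pair $W=(N,M)$ of bounded linear operators on $H$, define

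$$F_W(w,\eta)=(\eta-Nw,\ f(\eta)+Mw),\qquad (w,\eta)\in H\times E. \tag{3}$$

Our aim is to describe the range of $F_W$.

### 3.1 A Chain of Disks

One circle may not separate $\Sigma$ from $\Theta$, but a connected chain of disks does.

**Lemma 1.** *There are real numbers $c_1\le\dots\le c_k$ and $\rho_1,\dots,\rho_k,\mu>0$ with the following properties. The set $U=\bigcup_i\{|z-c_i|<\rho_i\}$ is connected, contains $\Theta$ and $[c_1,c_k]$, and misses $\Sigma$. Every pair with $z(y,v)\in\Sigma$ satisfies*

$$\|v-c_iy\|\ge\rho_i\|y\|+\mu\|(y,v)\|,\qquad \|v-cy\|\ge\mu\|(y,v)\| \tag{4}$$

*for all $i$ and all $c\in[c_1,c_k]$.*

*Proof.* Let $z\in\Theta_+$. Since $Q(\Sigma_+)$ is compact and convex, some affine function is negative at $Q(z)$ and positive on $Q(\Sigma_+)$. Its value at $Q(\zeta)$ has the form

$$\frac{a_0+a_1\operatorname{Re}\zeta+a_2|\zeta|^2}{1+|\zeta|^2}.$$

Here $a_2>0$, because $\infty\in\Sigma$. Thus $z$ lies in an open disk with real center whose closure misses $\Sigma$.

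Finitely many of these disks cover $\Theta$. Each meets the connected set $\Theta_+$, so their union $U$ is connected. The projection of $U$ on $\mathbb R$ is therefore an interval. This projection equals $U\cap\mathbb R$, so $[c_1,c_k]\subseteq U$.

Finally, extend the functions

$$\frac{|\zeta-c_i|-\rho_i}{\sqrt{1+|\zeta|^2}},\qquad\frac{|\zeta-c|}{\sqrt{1+|\zeta|^2}}$$

by the value $1$ at $\zeta=\infty$. They are continuous and positive on the compact set $\Sigma\times[c_1,c_k]$. With (1), a common lower bound $\mu$ gives (4). ∎

We fix these disks and put $K=1+\max_i(\rho_i+|c_i|)$. We say that $W=(N,M)$ has *margin* $\varepsilon>0$ if

$$\|(M+c_iN)w\|\ge\rho_i\|Nw\|+\varepsilon\|w\|\qquad\text{for all } i \text{ and } w. \tag{5}$$

**Lemma 2.** *If $W$ has margin $\varepsilon$, then $\varepsilon\|\Delta w\|\le K\|\Delta F_W\|$.*

*Proof.* Write $\Delta F_W=(p,q)$. By (1), there is an $i$ with $\|\Delta f-c_i\Delta\eta\|\le\rho_i\|\Delta\eta\|$. We have $\Delta\eta=N\Delta w+p$ and

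$$(M+c_iN)\Delta w=q-c_ip-(\Delta f-c_i\Delta\eta).$$

Therefore

$$\|(M+c_iN)\Delta w\|\le\rho_i\|N\Delta w\|+K\|(p,q)\|. \tag{6}$$

Comparing (6) with (5) proves the claim. ∎

### 3.2 Deforming the Linear Component

The homotopy argument of [4] shows that surjectivity survives a deformation. Combined with Lipschitz extension, it shows that the shape of the range survives as well.

**Lemma 3.** *Let $F,B$ map a set into a Hilbert space. Suppose that $\|\Delta B\|\le L\|\Delta(F+\tau B)\|$ for some constant $L$ and all $\tau\in[0,1]$. Then $F+B=\Psi\circ F$ for a bi-Lipschitz bijection $\Psi$ of that space.*

*Proof.* Take an integer $n>2L$ and put $F_l=F+(l/n)B$. The assignment $F_l(x)\mapsto B(x)/n$ is well defined and $\frac12$-Lipschitz on the range of $F_l$. Extend it to a $\frac12$-Lipschitz map $g_l$ on the whole space. By the contraction principle, $I+g_l$ is a bi-Lipschitz bijection, and $F_{l+1}=(I+g_l)\circ F_l$. Compose these maps for $l=0,\dots,n-1$. ∎

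**Proposition 1.** *Suppose that $w\mapsto(Nw,Mw)$ is bounded below and that $z(Nw,-Mw)\in\Sigma$ for $w\ne0$. Then there is a bounded linear operator $Y$, bounded below, with the following properties.*

1. *The pairs $W_\tau=((1-\tau)N,\ (1-\tau)M+\tau Y)$, $\tau\in[0,1]$, have a common margin.*
2. *$\operatorname{codim}\operatorname{ran}Y=\operatorname{codim}\operatorname{ran}(M+c_1N)$.*
3. *$\operatorname{ran}F_W=\Psi(E\times\operatorname{ran}Y)$ for a bi-Lipschitz bijection $\Psi$ of $H\times H$.*

*If $H=L_2$ and $M,N$ are constant matrices, then $Y$ can be chosen to be a constant invertible matrix.*

*Proof.* Put $A_i=M+c_iN$. By (4), the operators $M+cN$ are uniformly bounded below for $c\in[c_1,c_k]$. Lemma 6 in the appendix, applied to $A_1$ and $A_k$, gives $Y$ and $\delta>0$ such that

$$\langle Yw,A_iw\rangle\ge\delta\|w\|^2 \tag{7}$$

for $i=1,k$. By convexity, (7) holds for all $i$. In particular, $Y$ is bounded below. In the constant case we apply Lemma 6 on $\mathbb R^m$, which gives an invertible matrix $Y$, and we integrate (7) over time.

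By (4) and (7), there is $b>0$ such that $\|A_iw\|^2\ge\rho_i^2\|Nw\|^2+b\|w\|^2$ and $\|Yw\|^2\ge b\|w\|^2$. The cross term in the following expression is nonnegative by (7), so

$$\|(1-\tau)A_iw+\tau Yw\|^2-\rho_i^2\|(1-\tau)Nw\|^2\ge\tfrac b2\|w\|^2.$$

Factor the left side as a difference of squares. The sum of the two norms is at most a fixed multiple of $\|w\|$, and assertion 1 follows.

By (7) and the Lax–Milgram lemma, $Y^*A_1$ is invertible. Hence $A_1(Y^*A_1)^{-1}Y^*$ is a projection onto $\operatorname{ran}A_1$ with kernel $(\operatorname{ran}Y)^\perp$. This proves assertion 2.

The map $F_{W_\tau}$ is affine in $\tau$, and $F_{W_1}-F_{W_0}$ is a bounded linear function of $w$ alone. By assertion 1 and Lemmas 2 and 3, the ranges of $F_W=F_{W_0}$ and $F_{W_1}$ differ by a bi-Lipschitz bijection of $H\times H$. Now

$$F_{W_1}(w,\eta)=(\eta,\ f(\eta)+Yw).$$

Let $\hat f$ be a Lipschitz extension of $f$ to $H$. The range of $F_{W_1}$ is the image of $E\times\operatorname{ran}Y$ under the bi-Lipschitz bijection $(\eta,x)\mapsto(\eta,\hat f(\eta)+x)$. This proves assertion 3. ∎

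## 4 The Nyquist Formula for Nonlinear Systems

We return to the loop (2).

**Assumption 1.** The system $G$ is admissible and $d\in\mathcal S(G)\cap\mathbb R$. The system $\phi:L_{2e}\to L_{2e}$ is causal with $\phi0=0$. The set $\Phi\subseteq\mathbb C_\infty$ is closed and symmetric, $\Phi_+$ is nonempty and connected, $\operatorname{SRG}(\phi)\subseteq\Phi$, and

$$\mathcal S(G)^{-1}\cap(-\Phi)=\emptyset\quad\text{in }\mathbb C_\infty. \tag{8}$$

One may take $d=G(\infty)$ if $m=1$, and $d=0$ if $G$ is strictly proper. For bounded $\Phi$, condition (8) says that the two sets have positive distance.

If $\phi:L_2\to L_2$ is Lipschitz, the closure of $\operatorname{SRG}(\phi)$ automatically has a connected upper half. Indeed, $\operatorname{SRG}(\phi)_+$ is a continuous image of the connected set $\{(u_1,u_2):u_1\ne u_2\}$.

### 4.1 A Loop Transformation

Put $N_0=N-dM$ and $(p,q)=(r_2+dr_1,\ r_1)$. Then (2) is equivalent to the following equations in the unknowns $w,u$:

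$$(p,q)=(\eta-N_0w,\ v+Mw),\qquad \eta=u+d\phi u,\quad v=\phi u. \tag{9}$$

Let $\Sigma$ and $\Theta$ be the images of $-\mathcal S(G)^{-1}$ and $\Phi$ under $z\mapsto z/(1+dz)$. This map sends $-1/d$ to $\infty$, so the two sets meet the requirements of Section 3.

The relation formed by the pairs $(\eta,v)\in L_2\times L_2$ has its SRG in the bounded set $\Theta$. It is therefore the graph of a Lipschitz map $f$, with $f(0)=0$, on the set

$$E=\{u+d\phi u:\ u,\phi u\in L_2\}. \tag{10}$$

By Section 2.3, Proposition 1 applies to both

$$W=(N_0,M)\qquad\text{and}\qquad W^\infty=(N_0(\infty),I).$$

In the coordinates $(p,q)$, the domain $\mathcal D$ is $\operatorname{ran}F_W$.

**Lemma 4.** *The number of zeros of $\det(M+zN)$ in $\operatorname{Re}s>0$ is finite and is the same for all $z\in\Phi$, where $\det N$ is meant for $z=\infty$. This number $n_z$ equals $\operatorname{codim}\,(M+c_1N_0)L_2$.*

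*Proof.* Let $\zeta\in U$, and suppose that $(M+\zeta N_0)x=0$ at some point of $j\mathbb R\cup\{\infty\}$, with $x\ne0$. Coprimeness gives $N_0x\ne0$. Then $z(N_0x,-Mx)$ is $\zeta$ or $\bar\zeta$, and it belongs to $\Sigma$. This contradicts $U\cap\Sigma=\emptyset$.

Thus $\det(M+\zeta N_0)$ has finitely many zeros in the right half-plane. By Rouché's theorem, their number is constant on the connected set $U$. For $\zeta=z/(1+dz)$ with $z\in\Phi$, the matrix $M+\zeta N_0$ equals $(M+zN)/(1+dz)$, or $N/d$ if $z=\infty$. Since $c_1\in U$, the last claim follows from (F3). ∎

For scalar rational $G$ and $z\neq0,\infty$, the argument principle gives $n_z=n_n+n_p$. Here $n_n$ is the number of clockwise encirclements of $-1/z$ by the Nyquist curve, with the usual indentations, and $n_p$ is the number of poles of $G$ in $\operatorname{Re}s>0$.

To handle causality, we consider (9) with other pairs of matrices over $\mathcal A$ in place of $W$. Call a pair *solvable* if (9) has exactly one solution in $L_{2e}$ for every $(p,q)\in L_{2e}\times L_{2e}$, and the solution depends causally on $(p,q)$. Call it *good* if, in addition, $w,\eta,v\in L_2$ whenever $p,q\in L_2$.

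The loop $[G,\phi]$ is well-posed exactly when $W$ is solvable, and it is stable exactly when $W$ is good. For any invertible constant matrix $Y$, the static loop $[dI,\phi]$ is stable exactly when $(0,Y)$ is good.

**Lemma 5.** *Let $W'=(N',M')$ be good with margin $\varepsilon$, and let $W''=(N'',M'')$.*

1. *If $\|W''-W'\|_\infty\le\varepsilon/(2K)$, then $W''$ is good.*
2. *If $W''(\infty)=W'(\infty)$, then $W''$ is solvable.*

*In particular, along a norm-continuous path with a common margin, either all pairs are good or none is.*

*Proof.* Let $S:(p,q)\mapsto w$ be the solution map of $W'$. By Lemma 2, it has Lipschitz constant at most $K/\varepsilon$ on $L_2\times L_2$. By causality, the same constant works in each seminorm $\|P_t\cdot\|$. It also works in $\|\cdot\|_{\sigma,t}$, because

$$\|x\|_{\sigma,t}^2=e^{-2\sigma t}\|P_tx\|^2+\int_0^t2\sigma e^{-2\sigma s}\|P_sx\|^2\,ds.$$

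Put $Bw=((N''-N')w,\ (M'-M'')w)$. The equations for $W''$ are those for $W'$ with input $(p,q)+Bw$. They reduce to

$$w=S\big((p,q)+Bw\big), \tag{11}$$

after which $u$ is determined uniquely and causally.

In case 1, take $\sigma=0$. In case 2, use (F1) to choose $\sigma$ with $\|B(\cdot+\sigma)\|_\infty\le\varepsilon/(2K)$. In both cases, the right side of (11) is a contraction on $L_2[0,t]$ in the norm $\|\cdot\|_{\sigma,t}$, for every $t$. Its fixed point depends only on $P_t(p,q)$, and the fixed points for different $t$ are consistent. Hence $W''$ is solvable.

In case 1, the right side of (11) is also a contraction on $L_2$ when $p,q\in L_2$. So $w\in L_2$, and (9) gives $\eta,v\in L_2$. The last statement follows by subdividing the path. ∎

### 4.2 Stability Analysis

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $E$ and $n_z$ be as in (10) and Lemma 4.*

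**(a)** *There are a closed subspace $V\subseteq L_2$ of codimension $n_z$ and a bi-Lipschitz bijection $\Psi$ of $L_2\times L_2$ such that*

$$\mathcal D=\Psi(E\times V).$$

**(b)** *On $\mathcal D$, the $L_2$ solution of (2) is unique and is a Lipschitz function of $(r_1,r_2)$. Moreover,*

$$\Gamma(T)\le1/r_m,\qquad r_m:=\operatorname{dist}(\mathcal S(G)^{-1},-\Phi)>0.$$

**(c)** *The loop $[G,\phi]$ is stable if and only if $n_z=0$ and the static loop $[dI,\phi]$ is stable.*

**(d)** *Suppose that $[dI,\phi]$ is stable. Then $[G,\phi]$ is well-posed and $\mathcal D$ is flat of codimension $n_z$. There is $\alpha>0$ such that every input in $(L_2\times L_2)\setminus\mathcal D$ gives*

$$\liminf_{t\to\infty}e^{-\alpha t}\|P_t(e,y)\|>0.$$

*Proof.* (a) Apply Proposition 1 to $W$ and take $V=\operatorname{ran}Y$. Lemma 4 gives its codimension. The linear change from $(p,q)$ to $(r_1,r_2)$ is absorbed into $\Psi$.

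(b) By Proposition 1, $W$ has a margin $\varepsilon$. Lemma 2 shows that $w$, and hence each signal in (2), is a Lipschitz function on $\mathcal D$. The closed sets in (8) are disjoint, and at least one of them is bounded, so $r_m>0$.

Take two $L_2$ solutions with $r_2=0$ and $\Delta y\neq0$. Put

$$z_1=z(\Delta y,\Delta v)\in\Phi,\qquad z_2=z(\Delta y,-\Delta e)\in-\mathcal S(G)^{-1}.$$

The components of $\Delta v$ and $-\Delta e$ along $\Delta y$ are $\operatorname{Re}z_i\|\Delta y\|$, for $i=1,2$. Their components orthogonal to $\Delta y$ have norms $\operatorname{Im}z_i\|\Delta y\|$. The reverse triangle inequality for the orthogonal components gives

$$\|\Delta r_1\|=\|\Delta v+\Delta e\|\ge|z_1-z_2|\,\|\Delta y\|\ge r_m\|\Delta y\|. \tag{12}$$

(c) Proposition 1 joins $W^\infty$ to a pair $(0,Y)$, with $Y$ an invertible matrix, through constant pairs with a common margin. By Lemma 5,

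$$W^\infty\text{ is good}\iff[dI,\phi]\text{ is stable}. \tag{13}$$

If $[G,\phi]$ is stable, then (a) forces $V=L_2$, so $n_z=0$. It remains to show that, when $n_z=0$, the pair $W$ is good if and only if $W^\infty$ is good.

Put $A_i=M+c_iN_0$. If $n_z=0$, the proof of Lemma 4 shows that $\det A_i$ has no zero in the closed right half-plane or at infinity. Hence $A_i^{-1}\in H_\infty$. From (5),

$$\|A_i^{-1}\|_\infty\le\frac1\varepsilon,\qquad \rho_i\|N_0A_i^{-1}\|_\infty\le1-\frac{\varepsilon}{\|A_i\|_\infty}.$$

Replacing $s$ by $s+\sigma$ does not increase the norms on the left. Therefore the pairs $W(\cdot+\sigma)$, $\sigma\in[0,\infty]$, have the common margin $\varepsilon^2/\max_i\|A_i\|_\infty$. By (F1), they form a continuous path from $W$ to $W^\infty$, and Lemma 5 applies.

(d) By (13), $W^\infty$ is good, so $W$ is solvable by Lemma 5(2). Stability of the static loop also gives $E=L_2$, and it shows that $v$ is a causal function of $\eta\in L_{2e}$ that agrees with $f$ on $L_2$. Flatness now follows from (a).

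Fix an $L_2$ input outside $\mathcal D$, and consider its solution. Then $w\notin L_2$, since otherwise all signals in (2) would be in $L_2$. For each $t$, compare the values of $f$ at $P_t\eta$ and at $0$, and truncate. This gives an index $i$, depending on $t$, with

$$\|P_t(v-c_i\eta)\|\le\rho_i\|P_t\eta\|.$$

With $A_i=M+c_iN_0$, the computation leading to (6) yields

$$\|P_tA_iw\|\le\rho_i\|P_tN_0w\|+K\|(p,q)\|.$$

On the other hand, (5) applied to $P_tw$, together with causality, gives

$$\|P_tA_iw\|+\|(I-P_t)A_iP_tw\|\ge\rho_i\|P_tN_0w\|+\varepsilon\|P_tw\|.$$

By (F2), choose $h>0$ such that $\|(I-P_t)A_iP_{t-h}\|\le\varepsilon/2$ for all $i$ and all $t\ge h$. Combining the last two displays, we obtain

$$\tfrac\varepsilon2\|P_tw\|\le K\|(p,q)\|+\max_i\|A_i\|_\infty\,\|(P_t-P_{t-h})w\|.$$

Define

$$a(t)=\|P_tw\|^2-\frac{8K^2}{\varepsilon^2}\|(p,q)\|^2,\qquad \beta=\frac8{\varepsilon^2}\max_i\|A_i\|_\infty^2>1.$$

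Squaring the previous inequality gives $a(t)\le\beta\,(a(t)-a(t-h))$, that is,

$$a(t)\ge\frac\beta{\beta-1}\,a(t-h)\qquad(t\ge h).$$

The function $a$ is nondecreasing, and it is eventually positive because $w\notin L_2$. Hence $\liminf_{t\to\infty} e^{-2\alpha t}a(t)>0$ for

$$\alpha=\frac1{2h}\log\frac\beta{\beta-1},$$

which does not depend on the input. Finally, $\|P_tw\|$ is at most a fixed multiple of $\|P_t(e,y)\|$. ∎

That the chord condition is unnecessary for stability was already shown in [5], and (12) is a quantitative form of that argument. The main new statements are (a), (c) and (d). Within Assumption 1, part (c) replaces the homotopy required in [8] by a test on one static loop, and this test is also necessary. The theorem covers both external inputs in (2).

### 4.3 Lur'e Systems

When $\phi$ is stable, the static loop can often be checked from $\Phi$ alone.

**Corollary 1.** *Let Assumption 1 hold, with $\Phi$ bounded and $\phi(L_2)\subseteq L_2$.*

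1. *Suppose that $d=0$, or that $\Phi\cap\mathbb R$ lies on one side of $-1/d$. Then $[dI,\phi]$ is stable. Hence $[G,\phi]$ is well-posed, and it is stable if and only if $n_z=0$.*
2. *Suppose that $d=0$, or that $\Phi$ is inflatable. Then assertion 1 applies, and $\operatorname{dom}(T)$ is flat of codimension $n_z$ in $L_2$. On this set $\Gamma(T)\le1/r_m$. For $r_2=0$ and every $r_1\in L_2\setminus\operatorname{dom}(T)$, the norm $\|P_ty\|$ grows at least exponentially.*

*Proof.* 1. For $d=0$, the static loop is open and the claim is immediate. Otherwise, choose a closed real ray $\mathcal I$ starting at $1/d$ such that $\delta=\operatorname{dist}(-\mathcal I,\Phi)>0$. By (1),

$$\|\Delta(\lambda u+\phi u)\|\ge\delta\|\Delta u\|\qquad(\lambda\in\mathcal I).$$

For $|\lambda|>\Gamma(\phi)$, the contraction principle shows that $\lambda I+\phi$ has a causal inverse on $L_{2e}$ that preserves $L_2$. Whenever such an inverse exists for some $\lambda\in\mathcal I$, it is $1/\delta$-Lipschitz. For $|\lambda'-\lambda|\le\delta/2$, the map

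$$u\mapsto(\lambda I+\phi)^{-1}\big(x-(\lambda'-\lambda)u\big)$$

is then a contraction on each $L_2[0,t]$, and on $L_2$ if $x\in L_2$. So $\lambda'I+\phi$ has such an inverse too. Finitely many steps reach $1/d$, which proves that the static loop is stable. Now apply Theorem 1(c),(d).

2. If $\Phi$ is inflatable, then $\Phi\cap\mathbb R$ is an interval that misses $-1/d$, so assertion 1 applies. The gain bound is Theorem 1(b). The growth follows from Theorem 1(d) and $\|P_te\|\le\|r_1\|+\Gamma(\phi)\|P_ty\|$. It remains to describe $\operatorname{dom}(T)=\operatorname{ran}F$, where $F(w)=Mw+\phi(Nw)$.

Let $d=0$, and take $Y$ from Proposition 1. For $\lambda\ge0$, the pair $(N,M+\lambda Y)$ equals $(1+\lambda)W_{\lambda/(1+\lambda)}$, so these pairs have a common margin $\varepsilon$. Lemma 2 with $\eta=Nw$ gives

$$\varepsilon\|\Delta w\|\le K\|\Delta(F+\lambda Y)\|.$$

Choose $\lambda_0>0$ with $\lambda_0\|Yw\|\ge2\Gamma(F)\|w\|$ for all $w$. Lemma 3 applies to the segment from $F$ to $F+\lambda_0Y$, and to the segment from $\lambda_0Y$ to $\lambda_0Y+F$. Hence $\operatorname{ran}F$ is the image of $\operatorname{ran}Y$ under a bi-Lipschitz bijection of $L_2$.

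Now let $\Phi$ be star-shaped about a real point $\kappa$. Each $\phi_\tau=\kappa I+\tau(\phi-\kappa I)$, $\tau\in[0,1]$, has its SRG in $\Phi$. By (12),

$$r_m\|N\Delta w\|\le\|\Delta(Mw+\phi_\tau(Nw))\|.$$

Lemma 3, with $B=(\phi-\kappa I)N$, carries $(M+\kappa N)L_2$ onto $\operatorname{ran}F$. That subspace has codimension $n_z$ by (F3). ∎

**Remark 1.** The Lur'e theorem of [1] follows from Corollary 1. Replace its inflatable bound by the closure of the intersection of that bound with its complex conjugate, and take $d=G(\infty)$. Since $\mathcal S(G)$ lies in the closure of $\operatorname{SRG}'(G)$, Assumption 1 holds with $r_m\ge r$. Separation from the extended SRG makes the Nyquist count vanish near $\Phi$, so $n_z=0$. The other two interconnections in [1] are treated there by rewriting them as Lur'e loops, and our results apply to those loops whenever they satisfy Assumption 1.

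### 4.4 A Circle Criterion for Every Count

Let $D_{[k_1,k_2]}$ be the closed disk with diameter $[k_1,k_2]$.

**Corollary 2.** *Let $G$ be scalar, proper and rational. Let $\phi$ be a static nonlinearity with $\phi(0)=0$ and slopes in $[k_1,k_2]$. Suppose that*

$$r=\operatorname{dist}(\operatorname{Nyq}(G)^{-1},-D_{[k_1,k_2]})>0.$$

*Let $n_z$ be the number of unstable poles of $G/(1+\kappa G)$, for any $\kappa\in[k_1,k_2]$. Then the loop is well-posed, $\operatorname{dom}(T)$ is flat of codimension $n_z$, and $\Gamma(T)\le1/r$. Every other input $r_1\in L_2$ makes $\|P_ty\|$ grow at least exponentially.*

*Proof.* Let the disk have center $c$ and radius $\rho$. Pointwise, $|\Delta\phi-c\Delta u|\le\rho|\Delta u|$, so $\operatorname{SRG}(\phi)\subseteq D_{[k_1,k_2]}$. The set $\{|z+c|\ge\rho+r\}\cup\{\infty\}$ is closed and h-convex, and it contains $\operatorname{Nyq}(G)^{-1}$. It therefore contains $\mathcal S(G)^{-1}$. Apply Corollary 1(2). ∎

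For $n_z=0$, this is the incremental generalized circle criterion of [1, Section 4.3]. For $n_z>0$, instability goes back to [9,10,11], and a state-space interpretation of the count is given in [12]. The corollary adds a global description of the inputs with finite-energy response.

## 5 Examples

### 5.1 The Pitfall with a Nonlinearity

The pitfall in [1] is illustrated by $G(s)=-2/(s^2+s+1)$ under unit feedback. Replace the unit gain by any static $\phi$ with $\phi(0)=0$ and slopes in $[3/4,5/4]$. Then

$$|G(j\omega)^{-1}+1|=\tfrac12\sqrt{(1+\omega^2)^2+\omega^2}\ge\tfrac12,$$

so $r=1/4$. The polynomial $s^2+s-1$ has one unstable root, so $n_z=1$.

By Corollary 2, $\operatorname{dom}(T)$ is a Lipschitz hypersurface on which $\Gamma(T)\le4$. Its complement in $L_2$ has exactly two connected components, and the response grows exponentially on both.

### 5.2 A Loop That No Circle Separates

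Let $g(t)=\frac14e^{-(t-1)/2}$ for $t>1$ and $g(t)=0$ otherwise, so that $\|g\|=1/4$. Put $\ell(u)=\int_0^1u(t)\,dt$ and

$$(\phi u)(t)=\operatorname{sign}(\ell(u))\,\operatorname{sat}_{|\ell(u)|g(t)}(u(t)),$$

where $\operatorname{sat}_a$ clips to $[-a,a]$. This causal system is a saturation whose level and polarity are set by the input on $[0,1]$.

Note that $|\Delta\ell|\le\|\Delta u\|$. If both values of $\ell$ are nonnegative, then $\Delta\phi=\theta\Delta u+\xi$ with $0\le \theta(t)\le1$ and $|\xi|\le|\Delta\ell|g$. Hence $\|\Delta\phi-\frac12\Delta u\|\le\frac34\|\Delta u\|$. The nonpositive case is symmetric. If the signs differ, then $|\Delta\phi|\le|\Delta\ell|g$, so $\|\Delta\phi\|\le\frac14\|\Delta u\|$. Thus

$$\operatorname{SRG}(\phi)\subseteq\Phi=\{|z-\tfrac12|\le\tfrac34\}\cup\{|z+\tfrac12|\le\tfrac34\}.$$

Take $G(s)=1/(2s^2-s+2)$. With $x=2(1-\omega^2)$,

$$|G(j\omega)^{-1}\pm\tfrac12|^2=(x\pm\tfrac12)^2+1-\tfrac x2\ge\tfrac{11}{16}.$$

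The exteriors of these disks are h-convex, so $r_m\ge(\sqrt{11}-3)/4$. At $z=0$, the count is $n_z=2$. By Corollary 1, $\operatorname{dom}(T)$ is flat of codimension two and $\Gamma(T)<13$.

The pairs of inputs $\pm\mathbf 1_{[0,1]}$ and $\pm\mathbf 1_{[0,1]}+g$ show that $\pm1\in\operatorname{SRG}(\phi)$. Any region $\{a_0+a_1\operatorname{Re}z+a_2|z|^2\le0\}$ that contains both points also contains $j=-1/G(j)$. Hence no single static quadratic constraint strictly separates the two components.

### 5.3 The Role of the Two Conditions

Let $\phi:u\mapsto v$ be the system

$$\dot x=-x+\sin(u+2x),\qquad v=u+2x,\qquad x(0)=0.$$

It does not preserve $L_2$, because a pulse can send the state to a nonzero equilibrium. Its inverse $\Xi:v\mapsto u$ is given by $\dot x=-x+\sin v$ and $u=v-2x$, so $\Gamma(\Xi)\le3$. We may therefore take the unbounded set $\Phi=\{|z|\ge1/3\}\cup\{\infty\}$. The static loop with $d=4$ amounts to inverting $4I+\Xi$, and it is stable by the contraction principle.

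The plants

$$G_1(s)=4\,\frac{s+1}{s-1},\qquad G_2(s)=4\,\frac{s-1}{s+1}$$

both have $\mathcal S(G_i)=\{|z|=4\}$, so $r_m=1/12$. Counting at $z=\infty$ gives $n_z=0$ for $G_1$ and $n_z=1$ for $G_2$. Thus $[G_1,\phi]$ is stable with $\Gamma(T)\le12$, although both components are unstable, in agreement with a large-gain argument. The domain of $[G_2,\phi]$ is flat of codimension one.

The condition on the static loop cannot be dropped from Theorem 1(c). Take $G=1$, and let $\phi$ have transfer function $2e^{-s}$. Assumption 1 holds with $\Phi=\{|z|=2\}$ and $n_z=0$. Yet the loop is unstable, because $1+2e^{-s}$ has zeros in the right half-plane.

## 6 Conclusion

Under Assumption 1, the domain of a nonlinear feedback loop is the product of two factors, in bi-Lipschitz coordinates. One is linear, and its codimension is read from the Nyquist diagram. The other belongs to the nonlinear component under a static gain. This gives a necessary and sufficient stability test that contains the Lur'e theorem of [1]. When the static loop is stable, it also gives the formula $n_z=n_n+n_p$ an exact meaning for nonlinear loops.

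The results do not cover multivariable plants for which $\mathcal S(G)$ has no real point, loops in which both sets in (8) contain $\infty$, or nonlinearities with only a non-incremental bound.

## Appendix A: A Common Multiplier for a Segment of Operators

For square matrices, the next lemma is equivalent to the description of products of accretive matrices in [18]. It is also related to the exactness of $(D,G)$-scaling for one real parameter [19]. We need it for operators that are not surjective.

We use the operator Fejér–Riesz theorem on the line [17]. It states that a polynomial of degree at most $2n$, whose coefficients are bounded operators on a separable complex Hilbert space and whose values on $\mathbb R$ are nonnegative, equals $R(x)^*R(x)$ on $\mathbb R$ for an operator polynomial $R$ of degree at most $n$.

**Lemma 6.** *Let $A_-,A_+$ be bounded linear operators on a separable real Hilbert space $H$. Suppose that, for some $\varepsilon>0$,*

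$$\|((1-\theta)A_-+\theta A_+)w\|\ge\varepsilon\|w\|\qquad(\theta\in[0,1],\ w\in H).$$

*Then there are a bounded linear operator $Y$ and $\delta>0$ with $\langle Yw,A_\pm w\rangle\ge\delta\|w\|^2$ for all $w$.*

*Proof.* On the complexification of $H$, the polynomial

$$(A_-+x^2A_+)^*(A_-+x^2A_+)-\varepsilon^2(1+x^2)^2I$$

is nonnegative for real $x$. Factor it as $R(x)^*R(x)$ with $R(x)=R_0+xR_1+x^2R_2$. The even coefficients give

$$A_-^*A_-=\varepsilon^2I+R_0^*R_0,\qquad A_+^*A_+=\varepsilon^2I+R_2^*R_2,$$

$$A_-^*A_++A_+^*A_-=2\varepsilon^2I+R_1^*R_1+R_0^*R_2+R_2^*R_0.$$

Define a bounded operator $Z$ on $H$ by

$$\langle w,Zv\rangle=\langle A_-w,A_+v\rangle-\operatorname{Re}\langle R_0w,R_2v\rangle.$$

The third identity gives $\langle w,Zw\rangle\ge\varepsilon^2\|w\|^2$. The first two give

$$\|A_-w+A_+v\|^2=\varepsilon^2(\|w\|^2+\|v\|^2)+\|R_0w+R_2v\|^2+2\langle w,Zv\rangle.$$

Consequently,

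$$
\begin{aligned}
\|w+Zv\|^2&=\|w-Zv\|^2+4\langle w,Zv\rangle\\
&\le\|w-Zv\|^2-2\varepsilon^2(\|w\|^2+\|v\|^2)+2\|A_-w+A_+v\|^2\\
&\le\vartheta^2\|w-Zv\|^2+2\|A_-w+A_+v\|^2
\end{aligned}
$$

for some $\vartheta\in(0,1)$, since $Z$ is bounded.

We now use Douglas's factorization argument [20]. The assignment

$$\big(\vartheta(w-Zv),\ \sqrt2(A_-w+A_+v)\big)\mapsto w+Zv$$

is a well-defined linear contraction on a subspace of $H\times H$. Extend it to a linear contraction on $H\times H$. This gives bounded operators $J,X$ with $\|J\|\le\vartheta$ and

$$w+Zv=J(w-Zv)+X(A_-w+A_+v).$$

Thus $XA_-=I-J$ and $XA_+=(I+J)Z$.

Define $Y^*=(I+J)^{-1}X$. Then $Y^*A_+=Z$, which proves the claim for $A_+$. Also $Y^*A_-=(I-J)(I+J)^{-1}$. Writing $w=(I+J)\xi$, we obtain

$$\langle Yw,A_-w\rangle=\|\xi\|^2-\|J\xi\|^2\ge\tfrac14(1-\vartheta^2)\|w\|^2.\qquad∎$$

## References

[1] J. P. J. Krebbekx, R. Tóth, A. Das. On the Nyquist criterion and the scaled relative graph for SISO systems: a generalized circle criterion. arXiv:2507.15564.

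[2] E. K. Ryu, R. Hannah, W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.* 194, 2022.

[3] T. Chaffey, F. Forni, R. Sepulchre. Graphical nonlinear system analysis. *IEEE Trans. Automat. Control* 68, 2023.

[4] T. Chaffey, A. Kharitenko, F. Forni, R. Sepulchre. A homotopy theorem for incremental stability. 2025.

[5] C. Chen, S. Z. Khong, R. Sepulchre. Soft and hard scaled relative graphs for nonlinear feedback stability. arXiv:2504.14407.

[6] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, A. Das. Computing the hard scaled relative graph of LTI systems. arXiv:2511.17297.

[7] E. Baron-Prada, J. P. J. Krebbekx, A. Anta, F. Dörfler. Scaled graph containment for feedback stability: soft–hard equivalence and conic regions. arXiv:2604.05567.

[8] C. Chen, S. Z. Khong, R. Sepulchre. Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657.

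[9] R. W. Brockett, H. B. Lee. Frequency-domain instability criteria for time-varying and nonlinear systems. *Proc. IEEE* 55, 1967.

[10] J. C. Willems. Stability, instability, invertibility and causality. *SIAM J. Control* 7, 1969.

[11] S. Takeda, A. R. Bergen. Instability of feedback systems by orthogonal decomposition of $L_2$. *IEEE Trans. Automat. Control* 18, 1973.

[12] F. A. Miranda-Villatoro, F. Forni, R. Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. *Automatica* 98, 2018.

[13] C. Chen, T. Chaffey, R. Sepulchre. Graphical dominance analysis for linear systems: a frequency-domain approach. arXiv:2504.14394.

[14] R. Pates. The scaled relative graph of a linear operator. arXiv:2106.05650.

[15] F. A. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* 67, 1945.

[16] A. Böttcher, B. Silbermann. *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.

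[17] M. Rosenblum, J. Rovnyak. The factorization problem for nonnegative operator valued functions. *Bull. Amer. Math. Soc.* 77:287–318, 1971.

[18] C. S. Ballantine, C. R. Johnson. Accretive matrix products. *Linear and Multilinear Algebra* 3, 1975.

[19] G. Meinsma, Y. Shrivastava, M. Fu. A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling. *IEEE Trans. Automat. Control* 42, 1997.

[20] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17, 1966.
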